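# On the Regularity of Trust Region Algorithms under a Fraction of Optimal Decrease: Sharp Thresholds in Hilbert Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the regularity of a trust region method for an ill-posed equation follows from the decrease of its model alone. The trial step may be any vector in the trust region that attains a fixed fraction of the optimal Gauss–Newton decrease. The radius is updated in the usual way, no lower bound is imposed on the linearized residual, and a discrepancy principle stops the iteration. We assume that the derivative smooths by exactly $a$ orders in a Hilbert scale, that a tangential cone condition holds, with algorithmic constants suited to it, and that the initial guess is close to the solution.

If the trust region is measured in a norm whose order $p$ exceeds an explicit threshold, then every such method is a regularization method, and it has optimal order below an explicit smoothness index. Under Hanke's form of the cone condition and for Yuan's fraction $1/2$, the requirement is $p>2a$ when the radius may double without bound, and $p>a/2$ when the radius is capped. Linear examples show that neither these thresholds nor the corresponding smoothness indices can be improved. An exponentially weighted norm exceeds every threshold and gives the optimal order for all smoothness. The positive results extend to other methods that satisfy a strong descent condition.

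**Key Words.** Nonlinear ill-posed problems, trust region method, sufficient decrease, Hilbert scales, regularity, order optimality

**AMS Subject Classifications:** 65J15, 65J20, 65K10

## 1 Introduction

Many identification problems lead to an operator equation

$$F(x)=y, \tag{1}$$

where $F:D(F)\subset X\to Y$ acts between real Hilbert spaces and the solution $x^\dagger$ is unstable under perturbations of $y$. The available data $y_\delta$ satisfy

$$\|y_\delta-y\|\le\delta . \tag{2}$$

An iteration with a stopping rule is a regularization method if its output tends to $x^\dagger$ as $\delta\to0$.

Wang and Yuan [17] proposed that a trust region can take over the role of Tikhonov's penalty term. They minimize $\|F(x)-y_\delta\|^2$ with the truncated conjugate gradient (CG) steps of Steihaug and Toint [15, 16]. They also recall two inequalities from optimization: Powell's Cauchy decrease condition [13], and Yuan's theorem that truncated CG attains half of the optimal model decrease [19]. Such inequalities are valuable because a convergence proof based on them covers all subproblem solvers at once.

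Neither inequality enters the regularity proof in [17]. That proof follows Hanke [6]. It uses the CG residual polynomials, and it assumes that the linearized residual stays above a fixed fraction of the nonlinear residual. Later trust region analyses also treat a particular solver and need a condition of this kind, which is either assumed [18] or enforced by a special radius [2, 3]. The experiments in [3] show that the standard algorithm can fail without it.

The theory of inexact Newton methods likewise depends on the structure of the inner iteration. The framework of Lechleiter and Rieder [11] requires its error to be monotone. Rieder [14] obtains rates for CG, and Jin [10] obtains the optimal order for four linear filter methods, also in Hilbert scales.

This paper determines when Yuan's inequality alone implies regularity. Let $L\ge I$ be a self-adjoint operator in $X$, and let $X_t$ be its Hilbert scale, with norms $\|x\|_t=\|L^tx\|$.

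**Assumption 1.1** *$F$ is continuously Fréchet differentiable on $\mathcal B=\{x:\|x-x^\dagger\|<R\}\subset D(F)$, and there are $a,m,M>0$ such that*

$$m\|h\|_{-a}\le\|F'(x)h\|\le M\|h\|_{-a},\qquad x\in\mathcal B,\ h\in X. \tag{3}$$

**Assumption 1.2** *One of the following holds for all $x,\hat x\in\mathcal B$.*

*(C) For some $0\le d<1$,*
$$\|y-F(x)-F'(x)(x^\dagger-x)\|\le d\,\|y-F(x)\|. \tag{4}$$

*(H) For some $K\ge0$,*
$$\|F(\hat x)-F(x)-F'(x)(\hat x-x)\|\le K\|\hat x-x\|\,\|F(\hat x)-F(x)\|. \tag{5}$$

Condition (C) is the cone condition of [8, 17] with one point fixed at $x^\dagger$. Condition (H) is the one used in [3, 6]. Every bounded injective linear operator $A$ satisfies both assumptions, with $L=\|A\|(A^*A)^{-1/2}$ and $a=1$.

The answer depends on the norm that defines the trust region. Suppose that this norm is $\|\cdot\|_p$, that Assumption 1.1 and (H) hold, and that each step attains half of the optimal decrease. For an initial guess $x_0$ near $x^\dagger$, Theorem 5.1 gives the following.

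| Radius update | All solvers regularize if | Error $O(\delta^{\mu/(a+\mu)})$ for $x^\dagger-x_0\in X_\mu$ if |
|---|---|---|
| at most doubled, no cap | $p>2a$ | $\mu<(p-2a)/3$ |
| capped | $p>a/2$ | $\mu<(2p-a)/3$ |

The exponent $\mu/(a+\mu)$ is the optimal one [5]. Theorem 6.1 shows that none of the four bounds can be improved, even for linear problems. In particular, Yuan's inequality does not suffice in the norm of $X$, which is the norm used in [17]. Corollary 5.3 gives one norm that works for all fractions, all $a$ and all $\mu$. Theorem 5.4 treats other descent methods.

The proof does not use monotonicity of the error. It allows the iterates to diverge in the strong norm, and finds the power of the residual that limits this divergence. The use of a norm too strong for the solution goes back to Natterer [12] for Tikhonov regularization. Comparison with smoothed versions of $x^\dagger$ is used in that setting by Hofmann and Mathé [9]. A related balance between a growing strong norm and a decaying residual occurs in the analysis of greedy approximation by DeVore and Temlyakov [4].

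## 2 A Trust Region Algorithm with an Unspecified Solver

We say that a continuous weight $\psi:[1,\infty)\to(0,\infty)$ has *order at least* $p\ge0$ if, for some $c_\psi\ge1$,

$$\psi(l)\le c_\psi(l/l')^p\,\psi(l')\qquad\text{for } l\le l'. \tag{6}$$

We put $\psi(l)=\psi(1)l^p$ for $0<l<1$, which preserves (6). The basic example is $\psi(l)=l^p$. The weights $e^l$ and $e^{l^2}$ satisfy (6) for every $p$.

Let $Z=D(\psi(L))$, with the Hilbert norm $\|h\|_\psi=\|\psi(L)h\|$. Let $P_l$ be the spectral projector of $L$ for $(0,l]$. Splitting $h$ into $P_lh$ and $h-P_lh$ gives

$$\|h\|\le l^a\|h\|_{-a}+c_\psi\|h\|_\psi/\psi(l),\qquad h\in Z,\ l>0. \tag{7}$$

At the iterate $x_k$ we write

$$A_k=F'(x_k),\quad u_k=y_\delta-F(x_k),\quad \rho_k=\|u_k\|,\quad Pred_k(\xi)=\rho_k^2-\|u_k-A_k\xi\|^2 .$$

Fix $0<\beta\le1$. A step $\xi_k\in Z$ is *admissible* if

$$\|\xi_k\|_\psi\le\Delta_k,\qquad Pred_k(\xi_k)\ge\beta\sup_{\|\xi\|_\psi\le\Delta_k}Pred_k(\xi). \tag{8}$$

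**Algorithm 2.1** *(Trust region algorithm with admissible steps)*

*STEP 1. Choose $x_0$, a radius $\Delta_0>0$, a cap $\bar\Delta\in[\Delta_0,\infty]$, and constants $0\le\tau_0<\tau_2<1$, $0<\tau_4<1<\tau_1$, $\tilde\omega>1$. Set $k=0$.*

*STEP 2. If $\rho_k\le\tilde\omega\delta$, set $k_D=k$ and stop. Otherwise take any admissible $\xi_k$.*

*STEP 3. Compute*
$$r_k=\frac{\rho_k^2-\|y_\delta-F(x_k+\xi_k)\|^2}{Pred_k(\xi_k)}.$$
*Set $x_{k+1}=x_k+\xi_k$ if $r_k>\tau_0$, and $x_{k+1}=x_k$ otherwise. Choose*

$$\Delta_{k+1}\in\begin{cases}(0,\tau_4\Delta_k]&\text{if } r_k<\tau_2,\\ [\Delta_k,\min\{\tau_1\Delta_k,\bar\Delta\}]&\text{otherwise.}\end{cases} \tag{9}$$

*STEP 4. Increase $k$ by one and return to STEP 2.*

A *run* is any sequence produced in this way. Its steps and radii may depend discontinuously on the data.

For truncated CG, condition (8) comes from the following result.

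**Theorem 2.2** (Yuan [19]) *For a strictly convex quadratic model on a ball in $\mathbb R^n$, the CG iteration started at the centre and continued until it reaches the boundary or the minimizer attains at least half of the optimal decrease.*

A CG step in $Z$ that ends on the boundary is therefore admissible with $\beta=1/2$. To see this, restrict the model to the span of the CG directions used and one competing vector. Any feasible step with $\|u_k-A_k\xi_k\|\le\tau\rho_k$, $\tau<1$, is admissible with $\beta=1-\tau^2$. Exact steps are admissible, and so is every feasible modification of an admissible step that does not increase the model.

When $\bar\Delta=\infty$ we assume that $\beta\le1/2$ and $\tau_1\ge2$. This excludes no run, since a run remains a run when $\beta$ is decreased or $\tau_1$ is increased. For $0<\lambda\le1$ define

$$\kappa(\lambda)=\begin{cases}\dfrac{2\ln\tau_1}{-\ln(1-\lambda\beta)}&\text{if }\bar\Delta=\infty,\\[3mm] \dfrac{1-\beta}{2\lambda\beta}&\text{if }\bar\Delta<\infty.\end{cases} \tag{10}$$

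For $\beta=1/2$ and $\tau_1=2$, the two values of $\kappa(1)$ are $2$ and $1/2$. We put $\Delta_*=\Delta_0$ in the first case and $\Delta_*=\bar\Delta$ in the second.

## 3 Properties of Admissible Steps

This section shows that the distance to an approximate solution, multiplied by a suitable power of the residual, cannot increase.

Let $\pi_k=Pred_k(\xi_k)/\rho_k^2\in[0,1]$. For $z\in x_0+Z$ define

$$V_k(z)=\max\{\|z-x_k\|_\psi,\ v_k\},\qquad v_k=\begin{cases}\Delta_k/(\tau_1-1)&\text{if }\bar\Delta=\infty,\\ \bar\Delta/\vartheta&\text{if }\bar\Delta<\infty,\end{cases} \tag{11}$$

where $0<\vartheta\le1/2$ is chosen below. In both cases $\Delta_k\le\tau_1V_k(z)$. We consider points $z$ such that

$$\|u_k-A_k(z-x_k)\|\le\omega\rho_k,\qquad 0\le\omega<1. \tag{12}$$

**Lemma 3.1** *Let $z$ satisfy (12), and put $s=\Delta_k/V_k(z)$ and $\hat s=\min\{s,1\}$. Then*

$$\pi_k\ge\beta(1-\omega)\hat s(2-\hat s), \tag{13}$$

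$$\Delta_k\le\frac{\tau_1}{\beta(1-\omega)}\,\pi_kV_k(z),\qquad \|A_k\xi_k\|^2\le\frac4\beta\,\pi_k\rho_k^2. \tag{14}$$

*Proof.* The vector $\hat s(z-x_k)$ is feasible. By (12), its linearized residual is at most $(1-\hat s(1-\omega))\rho_k$. Now (8) gives (13). Since $s\le\tau_1\hat s$, the first part of (14) follows. The second part follows from (8) and the identity

$$Pred_k(\xi_k/2)=\tfrac12Pred_k(\xi_k)+\tfrac14\|A_k\xi_k\|^2 .$$

Q.E.D.

**Theorem 3.2** *Let $0<r_*\le1$, $0\le\omega<1$ and $\kappa'>\kappa(r_*(1-\omega))$. If $\bar\Delta<\infty$, let $\vartheta$ be sufficiently small, depending only on $\beta,r_*,\omega,\kappa'$. Suppose that $z$ satisfies (12), and that step $k$ is rejected or has $r_k\ge r_*$. Then*

$$\rho_{k+1}^{\kappa'}V_{k+1}(z)\le\rho_k^{\kappa'}V_k(z). \tag{15}$$

*Proof.* We omit the argument $z$. A rejected step leaves $x_k$ unchanged and reduces the radius, so (15) holds. For an accepted step, (9) and (11) give $V_{k+1}\le V_k+\Delta_k$. Hence

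$$V_{k+1}\le(1+s)V_k,\qquad \rho_{k+1}^2\le(1-r_*\pi_k)\rho_k^2. \tag{16}$$

*Case $\bar\Delta=\infty$.* Put $b=\beta r_*(1-\omega)\le1/2$ and $N=2/\kappa(r_*(1-\omega))$, so that $\tau_1^N(1-b)=1$. We claim that

$$(1+s)^N\bigl(1-b\hat s(2-\hat s)\bigr)\le1\qquad\text{for }0\le s\le\tau_1-1. \tag{17}$$

For $s\ge1$ this follows from $1+s\le\tau_1$. For $s\le1$, put $q=s(2-s)\in[0,1]$ and $N_2=-\log_2(1-b)$. Then $N\le N_2\le1$. The concave function $(1-q/2)^{N_2}$ lies above its chord $1-bq$. Moreover,

$$(1+s)(1-q/2)=1-s^2(1-s)/2\le1 .$$

These two facts prove (17). By (13) and (16) we obtain $\rho_{k+1}^2V_{k+1}^N\le\rho_k^2V_k^N$. This implies (15), because $\rho_{k+1}\le\rho_k$ and $\kappa'>2/N$.

*Case $\bar\Delta<\infty$.* By (16) it suffices to prove

$$V_{k+1}^2\le\exp(\kappa'r_*\pi_k)\,V_k^2. \tag{18}$$

Put $e=z-x_k$ and $e'=e-\xi_k$. We may assume that $\|e'\|_\psi>V_k$, since otherwise $V_{k+1}\le V_k$. As $V_k\ge2\bar\Delta$, we then have $\|e'\|_\psi>\|e\|_\psi>\|\xi_k\|_\psi$. Therefore

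$$t:=1-\frac{\|e\|_\psi^2-\|\xi_k\|_\psi^2}{\|e'\|_\psi^2}\in(0,1),\qquad V_{k+1}^2\le\frac{V_k^2}{1-t}.$$

The step has moved away from $z$, and this lets us construct a competing step of the same length. Since $2(\xi_k,e')_\psi=-t\|e'\|_\psi^2$, the vector

$$\zeta=\xi_k+te'=(1-t)\xi_k+te$$

satisfies $\|\zeta\|_\psi=\|\xi_k\|_\psi$. If $\pi_k\le\beta$, then (8), (12) and convexity yield

$$\sqrt{1-\pi_k/\beta}\le\frac{\|u_k-A_k\zeta\|}{\rho_k}\le(1-t)\sqrt{1-\pi_k}+t\omega .$$

For small $\pi_k$ it follows that

$$t\le\frac{\sqrt{1-\pi_k}-\sqrt{1-\pi_k/\beta}}{\sqrt{1-\pi_k}-\omega}=\frac{1-\beta}{2\beta(1-\omega)}\,\pi_k+O(\pi_k^2).$$

The coefficient of $\pi_k$ is smaller than $\kappa'r_*$. Hence (18) holds for $\pi_k\le\bar\pi$, where $\bar\pi>0$ depends only on $\beta,r_*,\omega,\kappa'$.

If $\pi_k>\bar\pi$, we use $V_{k+1}\le(1+\vartheta)V_k$. This gives (18) whenever $2\vartheta\le\kappa'r_*\bar\pi$. Q.E.D.

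## 4 Growth of the Iterates

In general $x^\dagger\notin x_0+Z$, so we cannot take $z=x^\dagger$ in (15). We use smoothed solutions instead, and refine them as the residual falls. For a fixed $\eta>0$ let

$$S(\sigma)=\{z\in x_0+Z:\ M\|z-x^\dagger\|_{-a}\le\eta\sigma\}.$$

The next result does not depend on how the iterates are generated.

**Proposition 4.1** *Let $\psi$ have order at least $p$. Let $\mu\ge0$ and $0<\kappa'<\gamma:=(p-\mu)/(a+\mu)$. Suppose we are given points $x_0,\dots,x_n\in x_0+Z$, numbers $\rho_0\ge\dots\ge\rho_n>0$, and functions $V_k(z)=\max\{\|z-x_k\|_\psi,v_k\}$ with $v_k\ge0$. Assume that*

$$w_{k+1}V_{k+1}(z)\le w_kV_k(z)\qquad\text{for all } k<n,\ z\in S(\rho_k), \tag{19}$$

*where $c_w\rho_k^{\kappa'}\le w_k\le\rho_k^{\kappa'}$ and $c_w>0$.*

*Let $\tilde x\in x_0+Z$ and $E>0$ satisfy $\|x^\dagger-\tilde x\|_\mu\le E$, and let $0<\sigma\le\rho_n$. Put*

$$l=\Bigl(\frac{ME}{\eta\sigma}\Bigr)^{1/(a+\mu)},\qquad z=\tilde x+P_l(x^\dagger-\tilde x),$$

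$$\mathcal E=E\Bigl(\frac\sigma E\Bigr)^{\mu/(a+\mu)}+V_0(\tilde x)\Bigl(\frac{\rho_0}\sigma\Bigr)^{\kappa'}\Bigl(\frac\sigma E\Bigr)^{p/(a+\mu)}. \tag{20}$$

*Then $z\in S(\sigma)$ and*

$$\|z-x^\dagger\|+l^a\sigma+V_n(z)/\psi(l)\le C\mathcal E. \tag{21}$$

*Moreover, if $\|x-x_n\|_\psi\le C'V_n(z)$ and $\|x-x^\dagger\|_{-a}\le C'\sigma$, then*

$$\|x-x^\dagger\|\le C(1+C')\mathcal E. \tag{22}$$

*The constant $C$ depends only on $a,p,\mu,\kappa',\eta,c_w,M$ and $\psi$.*

*Proof.* For $j\ge0$ put $l_j=2^{-j/(a+\mu)}l$ and $z_j=\tilde x+P_{l_j}(x^\dagger-\tilde x)$, so that $z_0=z$. The spectral theorem gives $\|z_j-x^\dagger\|_{-a}\le El_j^{-a-\mu}$. Thus $z_j\in S(2^j\sigma)$. By (6),

$$b_j:=\|z_j-\tilde x\|_\psi\le c_\psi\psi(l)\,l^{-p}\,l_j^{p-\mu}E=c_\psi\psi(l)\,El^{-\mu}\,2^{-j\gamma}. \tag{23}$$

Since the projectors are nested, $\|z_j-z_i\|_\psi\le b_j$ for $i\ge j$.

Define $j(k)\ge0$ by $2^{j(k)}\sigma\le\rho_k<2^{j(k)+1}\sigma$. This index is nonincreasing in $k$, and $z_{j(k)}\in S(\rho_k)$. Each $V_k$ is Lipschitz continuous with constant one in $\|\cdot\|_\psi$. Hence (19) gives

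$$w_{k+1}V_{k+1}(z_{j(k+1)})\le w_kV_k(z_{j(k)})+w_{k+1}\|z_{j(k+1)}-z_{j(k)}\|_\psi .$$

The last term vanishes unless the index drops to a new value $j$. In that case it is at most $(2^{j+1}\sigma)^{\kappa'}b_j$. We sum over $k$ and use $V_0(z_{j(0)})\le V_0(\tilde x)+b_{j(0)}$ to obtain

$$w_nV_n(z_{j(n)})\le\rho_0^{\kappa'}V_0(\tilde x)+\sum_{j\ge0}(2^{j+1}\sigma)^{\kappa'}b_j .$$

The series converges by (23), because $\kappa'<\gamma$. We also have $w_n\ge c_w\sigma^{\kappa'}$ and $V_n(z)\le V_n(z_{j(n)})+b_0$. Therefore

$$V_n(z)\le C\bigl[(\rho_0/\sigma)^{\kappa'}V_0(\tilde x)+\psi(l)El^{-\mu}\bigr].$$

Now (21) follows from

$$1/\psi(l)\le Cl^{-p},\qquad \|z-x^\dagger\|\le El^{-\mu},\qquad l^a\sigma=(M/\eta)El^{-\mu}.$$

Finally, $\|x-z\|_\psi\le(1+C')V_n(z)$ and $\|x-z\|_{-a}\le(C'+\eta/M)\sigma$. Applying (7) to $x-z$ and using (21) proves (22). Q.E.D.

## 5 Convergence and Regularity

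We now prove the main result.

**Theorem 5.1** *Let Assumptions 1.1 and 1.2 hold. In case (H), put $\kappa=\kappa(1)$. In case (C), assume that $\tau_0>0$ and $\tilde\omega>(1+d)/(1-d)$, and put $\kappa=\kappa(\tau_0(1-d))$. Let $\psi$ have order at least $p$, where*

$$p>\kappa a,\qquad\text{and let}\qquad 0\le\mu<\mu^*:=\frac{p-\kappa a}{1+\kappa}. \tag{24}$$

*Then there are $\varepsilon,C>0$ such that the following statements hold whenever $\|x_0-x^\dagger\|\le\varepsilon$.*

*(i) For every $\delta>0$ and all data satisfying (2), every run of Algorithm 2.1 is well defined, stays in $\mathcal B$, and stops at a finite index $k_D$.*

*(ii) $x_{k_D}\to x^\dagger$ as $\delta\to0$, uniformly over all data and all runs starting at $x_0$.*

*(iii) If $x^\dagger-x_0\in X_\mu$, then every run satisfies*

$$\|x_{k_D}-x^\dagger\|\le C\bigl(\|x^\dagger-x_0\|_\mu+\Delta_*\bigr)^{a/(a+\mu)}\,\delta^{\mu/(a+\mu)}. \tag{25}$$

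*(iv) In case (H), $r_k\ge\tau_2$ for all $k<k_D$. If in addition $\psi(l)=l^p$, $\bar\Delta=\infty$ and the largest radius in (9) is always chosen, then $k_D=O(|\ln\delta|)$ as $\delta\to0$.*

*Proof.* **Choice of constants.** Condition (24) says that $\kappa<\gamma=(p-\mu)/(a+\mu)$. For a small $\eta>0$, set $(d_1,r_*)=(d,\tau_0)$ in case (C), and $(d_1,r_*)=(\eta,1-\eta)$ in case (H). Put

$$\omega_1=d_1+2\eta,\qquad \omega_2=d_1+\eta+(1+d_1)/\tilde\omega .$$

Fix $\eta$ so small that $\omega_1,\omega_2<1$, $1-\eta>\tau_2$ and $\kappa(r_*(1-\omega_1))<\gamma$. Choose $\kappa'$ and $\kappa''$ with

$$\kappa(r_*(1-\omega_1))<\kappa'<\gamma,\qquad \kappa''>\max\{\kappa',\kappa(r_*(1-\omega_2))\}.$$

Fix $\vartheta$ so that Theorem 3.2 applies to both $(\omega_1,\kappa')$ and $(\omega_2,\kappa'')$. Since $\gamma\le p/a$, Proposition 4.1 is available both for the given $\mu$ and for $\mu=0$.

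Suppose that (4) holds at $x_k\in\mathcal B$ with the constant $d_1$. Then (3) gives

$$\|x_k-x^\dagger\|_{-a}\le2(\rho_k+\delta)/m. \tag{26}$$

Also, every $z\in S(\rho_k)$ satisfies

$$\|u_k-A_k(z-x_k)\|\le\delta+d_1(\rho_k+\delta)+\eta\rho_k .$$

Thus (12) holds with $\omega_2$ before termination, and with $\omega_1$ if $\eta\rho_k\ge2\delta$. Define

$$w_k=\rho_k^{\kappa'}\min\Bigl\{1,\frac{\eta\rho_k}{2\delta}\Bigr\}^{\kappa''-\kappa'}.$$

Before termination we have $w_k\ge(\eta/2)^{\kappa''-\kappa'}\rho_k^{\kappa'}$. If step $k$ is rejected or has $r_k\ge r_*$, Theorem 3.2 gives the inequality in (19). Here we use the exponent $\kappa'$ when $\eta\rho_k\ge2\delta$, and $\kappa''$ otherwise.

We take $\varepsilon$ so small that (26) holds for $k=0$. If $k_D=0$, then $\|x_0-x^\dagger\|_{-a}\le C\delta$, and (25) is the interpolation inequality. This case occurs for arbitrarily small $\delta$ only if $x_0=x^\dagger$. We may therefore assume that $\rho_0>\tilde\omega\delta$. By (3), this implies

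$$\rho_0\le C\|x_0-x^\dagger\|. \tag{27}$$

**The iterates stay near $x^\dagger$.** Let $\varepsilon_1>0$ be a small number, fixed below. In (20) take $\mu=0$, $\tilde x=x_0$ and $E=\varepsilon_1$. Since $V_0(x_0)\le C\Delta_*$ and $\kappa'<p/a$, we have

$$\mathcal E\le\varepsilon_1+C\Delta_*(\rho_0/\varepsilon_1)^{p/a}\le2\varepsilon_1\qquad\text{for all }\sigma\le\rho_0,$$

provided that $\varepsilon\le\varepsilon_1$ is small enough.

We prove by induction on $n$ that (19) holds for $k<n$ and that $\|x_k-x^\dagger\|\le C_1\varepsilon_1$ for $k\le n$. The constant $C_1\ge1$ will not depend on $\varepsilon_1$, $n$, $\delta$ or the run. We require $C_1\varepsilon_1<R/2$, and in case (H) also $KC_1\varepsilon_1\le\eta$. Then (4) holds with $d_1$ at each of these iterates.

Assume the claim for $n$, and let $\rho_n>\tilde\omega\delta$. Apply Proposition 4.1 with $\sigma=\rho_n$ to obtain $l$ and $z$. By (13), $\pi_n>0$. By (3), (14) and (26), the trial point satisfies

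$$\|\xi_n\|_\psi\le\tau_1V_n(z),\qquad \|x_n+\xi_n-x^\dagger\|_{-a}\le C\rho_n .$$

So (22) gives $\|x_n+\xi_n-x^\dagger\|\le C_1\varepsilon_1$, and this defines $C_1$. In particular, $r_n$ is defined.

In case (C), an accepted step has $r_n>r_*$, and the induction is complete. In case (H), we combine (7), (14) and (21) to get

$$\|\xi_n\|\le Cl^a\sqrt{\pi_n}\,\rho_n+C\pi_nV_n(z)/\psi(l)\le C\varepsilon_1\sqrt{\pi_n}.$$

By (3), (5) and (14),

$$\|F(x_n+\xi_n)-F(x_n)-A_n\xi_n\|\le KM\|\xi_n\|\,\|\xi_n\|_{-a}\le CK\varepsilon_1\pi_n\rho_n .$$

Since $\|u_n-A_n\xi_n\|\le\rho_n$ and $Pred_n(\xi_n)=\pi_n\rho_n^2$, we obtain $|r_n-1|\le CK\varepsilon_1\le\eta$ for small $\varepsilon_1$. Hence $r_n\ge r_*>\tau_2$. This completes the induction and proves the first part of (iv).

**Termination.** Suppose that a run never stops. Apply Proposition 4.1 with $\sigma=\delta$. The resulting point $z$ does not depend on $n$, it belongs to every $S(\rho_n)$, and $V_n(z)$ is bounded. By (14), $Pred_n(\xi_n)\ge c\Delta_n$ for some $c>0$.

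The actual reductions of the accepted steps have a finite sum, and these steps have $r_n\ge r_*$. Their radii therefore have a finite sum. Rejected steps reduce the radius by a factor of at most $\tau_4$. It follows that $\Delta_n\to0$ and that $x_n$ converges to a point of $\mathcal B$.

By continuity of $F'$ at that point, the actual and predicted reductions differ by $o(\Delta_n)$. Thus $r_n\to1$, and (9) makes the radii eventually nondecreasing. This contradiction proves (i).

**The error at termination.** Take $n=k_D-1$ and $\sigma=\delta$. By (26), $\|x_{k_D}-x^\dagger\|_{-a}\le C\delta$. So (22) gives

$$\|x_{k_D}-x^\dagger\|\le C\mathcal E$$

for every permitted choice of $\tilde x$ and $E$.

For (ii), take $\mu=0$ and any $E>0$. Since $Z$ is dense in $X$, there is $\tilde x\in x_0+Z$ with $\|x^\dagger-\tilde x\|\le E$. The second term of (20) is $O(\delta^{p/a-\kappa'})$, uniformly over data and runs. The upper limit of the worst error is thus at most $CE$, and $E$ is arbitrary.

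For (iii), take $\tilde x=x_0$ and $E=\|x^\dagger-x_0\|_\mu+\Delta_*$. Then $V_0(x_0)\le CE$. By (27),

$$(\rho_0/\delta)^{\kappa'}\le(\rho_0/\delta)^\gamma\le C(E/\delta)^\gamma .$$

Hence $\mathcal E\le CE(\delta/E)^{\mu/(a+\mu)}$, which is (25).

For the second part of (iv), take $\mu=0$, $\tilde x=x_0$ and $E=\varepsilon_1$. Then (21) gives $\tau_1^{n}\Delta_0=\Delta_n\le\tau_1V_n(z)\le C\delta^{-p/a}$. Q.E.D.

Only $\|x^\dagger-x_0\|$ has to be small. There is no restriction on the size of $\|x^\dagger-x_0\|_\mu$.

**Corollary 5.2** *Under the hypotheses of Theorem 5.1, every run with exact data either reaches $x^\dagger$ or converges to it. If $x^\dagger-x_0\in X_\mu$, then $\|x_k-x^\dagger\|=O(\rho_k^{\mu/(a+\mu)})$.*

*Proof.* For every $\delta>0$, an initial part of the run is a run for the data $y_\delta=y$. By (i), $\rho_k$ reaches zero or tends to zero. If $\rho_k=0$, then $x_k=x^\dagger$ by (3) and (4). Otherwise $x_k$ is the output for $\delta=\rho_k/\tilde\omega$, and (ii) and (iii) apply. Q.E.D.

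**Corollary 5.3** *Let $\psi(l)=e^l$ or $\psi(l)=e^{l^2}$. Assume the hypotheses of Theorem 5.1 other than (24). Then there is $\varepsilon>0$ such that $\|x_0-x^\dagger\|\le\varepsilon$ implies (i), (ii), and (iii) for every $\mu\ge0$, with $C$ depending on $\mu$.*

*Proof.* Apply Theorem 5.1 with $\mu=0$ and some $p>\kappa a$. This fixes $\varepsilon$ and $\kappa'$ and establishes (19). Given $\mu$, repeat the proof of (iii), using Proposition 4.1 with $p$ so large that $(p-\mu)/(a+\mu)>\kappa'$. Q.E.D.

These weights can be chosen without knowing the degree of ill-posedness, the smoothness of the solution or the fraction $\beta$.

The argument also applies to methods that do not use the Gauss–Newton model. Define the gradient $g_k\in Z$ by $(g_k,h)_\psi=-(u_k,A_kh)$. The first condition in (28) below is the descent inequality of Absil, Mahony and Andrews [1].

**Theorem 5.4** *Let Assumption 1.1 and (C) hold, and let $\tilde\omega>(1+d)/(1-d)$. Consider any method that produces points $x_k\in x_0+Z$ until $\rho_k\le\tilde\omega\delta$, such that for some fixed $b>0$*

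$$\rho_k^2-\rho_{k+1}^2\ge2b\,\|g_k\|_\psi\|x_{k+1}-x_k\|_\psi,\qquad \|x_{k+1}-x_k\|\le R/2. \tag{28}$$

*Suppose that $\inf_k\|g_k\|_\psi=0$ whenever the sequence is infinite. Then, under (24) with $\kappa=1/(b(1-d))$, statements (i)–(iii) of Theorem 5.1 hold for this method, with $\Delta_*=0$. Corollary 5.3 holds as well.*

*Proof.* Put $V_k(z)=\|z-x_k\|_\psi$. If $z$ satisfies (12), then

$$\|g_k\|_\psi V_k(z)\ge(u_k,A_k(z-x_k))\ge(1-\omega)\rho_k^2. \tag{29}$$

Let $s=\|x_{k+1}-x_k\|_\psi/V_k(z)$. By (28) and (29),

$$\rho_{k+1}^2\le\bigl(1-2b(1-\omega)s\bigr)\rho_k^2 .$$

Thus $s\le1/(2b(1-\omega))$. Since $V_{k+1}(z)\le e^sV_k(z)$, inequality (15) holds for all $\kappa'\ge1/(b(1-\omega))$.

We can now follow the proof of Theorem 5.1 with $\kappa(\lambda)=1/(b\lambda)$ and $r_*=1$. Two points change. In the induction, $x_{n+1}\in\mathcal B$ follows from the second condition in (28). Then (26) gives $\|x_{n+1}-x^\dagger\|_{-a}\le C\rho_n$, and the bound on $s$ supplies the other hypothesis of (22). For termination, (29) and the boundedness of $V_n(z)$ keep $\|g_n\|_\psi$ away from zero, so the sequence is finite. Q.E.D.

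**Remark 5.5** The first condition in (28) holds with $b=c_1c_2$ for an Armijo line search with parameter $c_1$, if the cosine in $Z$ between the search direction and $-g_k$ is at least $c_2>0$. This includes quasi-Newton methods with uniformly bounded condition numbers, and limited memory or nonlinear CG methods with an angle safeguard. The condition also holds for trust region methods with uniformly bounded model matrices, Powell's Cauchy decrease, $\tau_0>0$ and $\Delta_k\le C\|g_k\|_\psi$.

## 6 Sharpness of the Thresholds

We show that $\kappa(1)$ is the exact exponent. The examples are linear, use the standard radii, and can be started arbitrarily close to $x^\dagger$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

**Theorem 6.1** *Let $Y=X$, $F=L^{-a}$, $\psi(l)=l^p$ with $p\ge0$, $\beta<1$ and $\kappa=\kappa(1)$. Suppose that $L$ has eigenvalues $l_1<l_2<\cdots\to\infty$ with $l_{n+1}/l_n=1+O(l_n^{-\eta_0})$ for some $\eta_0>0$, for example $l_n=n$. Use exact data and the radii $\Delta_{k+1}=\min\{\tau_1\Delta_k,\bar\Delta\}$.*

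*Then for every $x_0$ with $0\ne x^\dagger-x_0\in X_p$ there is an infinite run such that*

$$\rho_k\to0,\qquad \rho_{k+1}\asymp\rho_k,\qquad \|x_k-x^\dagger\|\asymp\rho_k^{(p-\kappa a)/(a+p)}. \tag{30}$$

*If $p\le\kappa a$, this run stays a positive distance from $x^\dagger$, so no stopping rule makes it regularizing. If $p>\kappa a$, the discrepancy principle with $y_\delta=y$ gives an error $\asymp\delta^{\mu^*/(a+\mu^*)}$ as $\delta\to0$, however smooth $x^\dagger-x_0$ is.*

*Proof.* Since $F$ is linear, every $r_k$ equals one. Put $e_k=x^\dagger-x_k$, $H=L^{-2(a+p)}$ and $\theta=p/(a+p)$. Then

$$\rho_k^2=(He_k,e_k)_p,\qquad \|e_k\|^2=(H^\theta e_k,e_k)_p,$$

$$Pred_k(\xi)\le\min\{\rho_k^2,\ 2\|He_k\|_p\|\xi\|_p\}. \tag{31}$$

In particular, a feasible step is admissible if it gives $\rho_{k+1}^2\le(1-\beta)\rho_k^2$.

**Initial steps.** If $\|e_k\|_p\le\Delta_k$, the exact step is $\xi^*=e_k$. Otherwise it is $\xi^*=H(H+\alpha)^{-1}e_k$ with $\alpha>0$ and $\|\xi^*\|_p=\Delta_k$. In both cases $(e_k,\xi^*)_p\ge\|\xi^*\|_p^2$.

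The step $\beta\xi^*$ is admissible by concavity of $Pred_k$. It gives

$$(1-\beta)^2\|e_k\|_p^2\le\|e_{k+1}\|_p^2\le\|e_k\|_p^2-\beta\min\{\Delta_k,\|e_k\|_p\}^2 .$$

Finitely many such steps lead to an index $k_0$ with

$$0<\|e_{k_0}\|_p\le\Delta_{k_0}/2,\qquad \rho_{k_0}l_1^{a+p}\le\Delta_{k_0}/2,$$

and with $\Delta_{k_0}=\bar\Delta$ if the cap is finite.

**The case $\bar\Delta=\infty$.** For $k>k_0$ prescribe $\rho_k=(1-\beta)^{(k-k_0)/2}\rho_{k_0}$. Let $l_n$ be the largest of the given eigenvalues with $\rho_kl_n^{a+p}\le\Delta_{k-1}/2$. Choose $e_k$ as a corresponding eigenvector with $\|e_k\|_{-a}=\rho_k$.

Then $\|e_k\|_p\le\Delta_{k-1}/2$, so every step $e_k-e_{k+1}$, $k\ge k_0$, is feasible and admissible. By (10), $\Delta_k\asymp\rho_k^{-\kappa}$. Hence $l_n^{a+p}\asymp\rho_k^{-1-\kappa}$, and $\|e_k\|=\rho_kl_n^a$ satisfies (30).

**The case $\bar\Delta<\infty$.** We construct a curve whose tangent makes an angle slightly smaller than $\arccos\beta$ with the direction of steepest descent. We then follow it by chords. Put

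$$\nu=\frac{1-\beta}{1+\beta},\qquad\text{so that}\qquad \kappa=\frac{\nu}{1-\nu}.$$

Let $h_n=l_n^{-2(a+p)}$, and let $\phi_n$ be corresponding eigenvectors with $\|\phi_n\|_p=1$. Set

$$\phi=\sum_n(h_n^\nu-h_{n+1}^\nu)^{1/2}\phi_n .$$

The spectral distribution function $\Phi$ of $\phi$, for $H$ acting in $X_p$, satisfies $\Phi(h_n)=h_n^\nu$. By the gap condition there is $0<\eta_1\le\nu/2$ such that $|\Phi(h)-h^\nu|\le Ch^{\nu+\eta_1}$ for all $h>0$. Integration by parts gives, for each real $i\ge0$,

$$\int h^ie^{-2th}\,d\Phi(h)=\nu\,\Gamma(\nu+i)(2t)^{-\nu-i}\bigl(1+O(t^{-\eta_1})\bigr). \tag{32}$$

Let $N$ be a large integer and $t_0$ a large number. For $t\ge t_0$ define

$$\chi(t)=(t_0/t)^{\eta_1},\qquad b(t)=\nu(1-\chi(t)),\qquad e(t)=\alpha(t)\exp(-tH)\phi,$$

where $\alpha'/\alpha=b(t)/t$ and $\|e(t_0)\|_p=N\bar\Delta/2$. Then $\alpha(t)\asymp\alpha(t_0)(t/t_0)^\nu$. By (32),

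$$M_i(t):=(H^ie(t),e(t))_p\asymp N^2\bar\Delta^2\,(t/t_0)^\nu\,t^{-i}. \tag{33}$$

Until $N$ and $t_0$ are fixed, all constants are independent of them.

We have $-e'=(H-b/t)e$. By (32), the three quantities

$$(He,-e')_p,\qquad \|e'\|_p^2,\qquad \|He\|_p^2,$$

after multiplication by $4t^2/M_0$, equal respectively

$$\nu(\nu+1-2b),\qquad \nu(\nu+1)-4b(\nu-b),\qquad \nu(\nu+1),$$

up to $O(t^{-\eta_1})$. Since $0\le b\le\nu$, the middle number lies between $\nu$ and $\nu(\nu+1)$. For large $t_0$, the cosine $c(t)$ between $He$ and $-e'$ therefore satisfies

$$c(t)\ge\frac{\nu+1-2b}{\nu+1}-O(t^{-\eta_1})\ge\beta+\frac\nu2\chi(t). \tag{34}$$

The same formulas and (33) give a constant $c_0>0$ such that

$$(\ln M_1)'\le-c_0/t,\qquad |(\ln M_2)'|\le C/t. \tag{35}$$

Suppose that $e_k=e(t)$. Let $\hat t>t$ be the first parameter with $\|e(\hat t)-e(t)\|_p=\bar\Delta$. It exists because $M_0\to\infty$. Take $\xi_k=e(t)-e(\hat t)$. By (31) and (33),

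$$1-\frac{M_1(\hat t)}{M_1(t)}\le\frac{2\bar\Delta M_2(t)^{1/2}}{M_1(t)}\le\frac{C\chi(t)}N .$$

For large $N$, (35) then gives $\hat t/t\le1+C\chi(t)/N\le2$. Using (34) and (35), we find for $t\le s\le\hat t$ that

$$c(s)\|He(s)\|_p\ge\Bigl(\beta+\frac\nu4\chi(t)\Bigr)\Bigl(1-\frac{C\chi(t)}N\Bigr)\|He(t)\|_p\ge\beta\|He(t)\|_p .$$

The last inequality holds for a sufficiently large $N$, which we now fix. An arc is at least as long as its chord, so

$$Pred_k(\xi_k)=2\int_t^{\hat t}c(s)\|He(s)\|_p\|e'(s)\|_p\,ds\ge2\beta\bar\Delta\|He_k\|_p. \tag{36}$$

By (31), the step is admissible.

It remains to reach $e(t_0)$ from $e_{k_0}$. Put $q_i=((1-\beta)/2)^{i/2}$ for $i<N$ and $q_N=0$. Set

$$e_{k_0+i}=q_ie_{k_0}+(i/N)\,e(t_0),\qquad i=0,\dots,N.$$

Each of these steps has length at most $\bar\Delta$. By (33), $\|e(t_0)\|_{-a}\to0$ as $t_0\to\infty$. For large $t_0$, each step therefore gives $\rho_{k+1}^2\le(1-\beta)\rho_k^2$ and is admissible. We fix such a $t_0$ and follow the curve from then on.

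The parameters $t$ of the iterates tend to infinity, since the chords have fixed length, and consecutive parameters differ by a factor of at most two. By (33), $\rho_k^2\asymp t^{\nu-1}$ and $\|e_k\|^2\asymp t^{\nu-\theta}$. Since

$$\frac{\theta-\nu}{1-\nu}=\frac{p-\kappa a}{a+p},$$

this proves (30).

The last two assertions of the theorem follow from (30). Indeed, $\rho_{k_D}\asymp\delta$, and for $p>\kappa a$ the exponent in (30) equals $\mu^*/(a+\mu^*)$. Q.E.D.

**Remark 6.2** Powell's condition $Pred_k\ge c\|g_k\|_p\min\{\Delta_k,\|g_k\|_p/\|H\|\}$ cannot replace (8) in Algorithm 2.1 for any finite $p$. Take a finite cap, and choose $\beta$ so small that $\kappa a>p$. The run above diverges in $X$. On the other hand, $g_k=-He_k\to0$ by (33). So (36) implies Powell's condition, with any prescribed $c$, from some index on.

**Remark 6.3** For $p=0$, even exact steps can fail. Let $F=L^{-a}$, $\Delta_0>\|x^\dagger-x_0\|>0$, and let $y_\delta$ lie outside the range of $F$. The first exact step reaches the boundary and has residual at most $\delta$. For small $\delta$, the algorithm stops after this step with an error of at least $\Delta_0-\|x^\dagger-x_0\|$. With a cap and $\beta=1$, Theorem 5.1 shows that under (H) every $p>0$ removes this failure.

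## 7 An Example

We consider the standard coefficient problem of [8]; see also [10]. Let $\Omega\subset\mathbb R^n$, $n\le3$, be bounded and smooth, and let $X=Y=L^2(\Omega)$. Define $F(x)=v$, where

$$-\nabla^2v+xv=f\ \text{ in }\Omega,\qquad v=\varphi\ \text{ on }\partial\Omega,$$

with $f\in L^2(\Omega)$ and $\varphi\in H^{3/2}(\partial\Omega)$. Suppose that $x^\dagger\ge0$ and that $F(x^\dagger)$ has a positive lower bound. Take $L=(I-\nabla^2)^{1/2}$ with Dirichlet conditions, so that $X_2=H^2\cap H_0^1$.

For $x$ near $x^\dagger$, the operators $T_x=-\nabla^2+x$ are isomorphisms from $X_2$ to $X$ with uniform bounds, and $F'(x)h=-T_x^{-1}(hv)$. Multiplication by $v$ and by $1/v$ is uniformly bounded on $X_2$. By duality, (3) holds with $a=2$. Furthermore,

$$F(\hat x)-F(x)-F'(x)(\hat x-x)=-T_x^{-1}\bigl[(\hat x-x)(F(\hat x)-F(x))\bigr].$$

Since $X_2\subset L^\infty$, the operator $T_x^{-1}$ maps $L^1$ boundedly into $L^2$. This gives (H).

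Theorem 5.1 therefore applies to every solver that attains half of the optimal decrease. With a capped radius and the $X_2$ norm, the method regularizes locally in $L^2$ and has optimal order for $\mu<2/3$. With uncapped doubling, any $p>4$ gives regularity in $O(|\ln\delta|)$ outer iterations. With $\psi(l)=e^{l^2}$, the order is optimal for every $\mu$, and the preconditioner $\psi(L)^{-2}$ is smoothing by the heat equation.

## 8 Conclusion

Under Assumptions 1.1 and 1.2, and near the solution, a sufficiently strong trust region norm makes a fraction of optimal decrease enough for regularity and optimal rates. This supports the proposal of Wang and Yuan [17] in a form independent of the inner solver. It needs neither the lower bound on the linearized residual used in [6, 7, 17] nor continuous dependence of the steps on the data. Under (H), the thresholds for power weights are exact in the parameter ranges of Section 2.

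Some questions remain. We do not claim that the thresholds under (C), or those of Theorem 5.4, are sharp, and the upper bound at $\mu=\mu^*$ is not treated. The two-sided estimate (3) is essential to the proof. We have not estimated the cost of the inner iterations, which may grow considerably as the norm is made stronger.
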